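# NONPARAMETRIC IDENTIFICATION OF EULER EQUATIONS WITH INTERNAL HABITS AND ADJUSTMENT COSTS

Claude

*Autonomous unpublished manuscript*

We study Euler equations whose period payoff depends on current and lagged choices. The agent may know more than the econometrician, choices have rectangular support, and there are no unobserved payoff shocks. Suppose that prices are observed, the discount factor is known, and impulse responses are not explosive. We show that the payoff is then nonparametrically identified, for any number of goods and lags, up to terms that cancel from lifetime utility. No completeness condition or excluded instrument is needed. With one bounded good and one lag, three periods of data and stochastic monotonicity suffice, and under sign restrictions a binary instrument also identifies the discount factor. In bounded, stationary, uniformly mixing economies, asset returns can replace prices. This identifies preferences with internal habits and, under the one-lag conditions, whether habits are internal or external. In the smooth one-lag model with prices, we estimate the cross-partial derivative of the payoff at the minimax rate for an ordinary regression derivative.

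## 1. INTRODUCTION

In many dynamic models, today's choice changes tomorrow's payoff. Consumption builds a habit, smoking builds an addiction, and hiring changes the cost of later hiring. Welfare and policy analysis in these models depend on the payoff function, which is usually estimated from a parametric Euler equation. This paper asks whether the Euler equation determines that function without a parametric form.

Let $X_t\in\mathbb R^d$ be the choice at date $t$, and let $S_t=(X_t,\ldots,X_{t-L})$. An agent with payoff $U(S_t)$, discount factor $b$ and information $\mathcal I_t$, who pays prices $P_t$, has the first-order condition

$$E[\Lambda_t(b,U)-P_t\mid \mathcal I_t]=0,\qquad \Lambda_t(b,U)\equiv\sum_{j=0}^L b^jU_j(S_{t+j}). \tag{1}$$

Here $U_j$ is the gradient of $U$ with respect to the $j$th lag. In consumption-based asset pricing, $d=1$ and the price is replaced by the unobserved marginal utility of wealth $\lambda_t$:

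$$\lambda_t=E[\Lambda_t(\theta,U)\mid\mathcal I_t],\qquad \lambda_t=bE[\lambda_{t+1}R_{t+1}\mid\mathcal I_t], \tag{2}$$

where $R_{t+1}$ is a gross return. Habits are internal if $\theta=b$ and external if $\theta=0$.

Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021, henceforth EHLLS) identify $b$ and $g$ from the equation $g(S_t)=bE[g(S_{t+1})R_{t+1}\mid S_t]$. With external habits, $g=U_0$. With internal habits, two problems remain. First, $\lambda_t$ depends on forecasts that the econometrician does not see, and the equation for $g$ can then fail (Appendix A). Second, even a known $\lambda_t$ is only a discounted sum of expected derivatives of $U$. Recovering preferences from it means solving (1).

Equation (1) looks like a nonparametric instrumental variables problem, because unknown functions are evaluated at future choices. One would expect to need excluded instruments, a completeness assumption and regularization. We show that, when $b$ is known, none of these is needed to recover $U$. The functions $U_0,\ldots,U_L$ are derivatives of a single function, and this turns (1) into an equation of the second kind.

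Identification is always up to *null payoffs*, which telescope out of lifetime utility. Assuming rectangular support, we obtain four sets of results.

1. **Any number of goods and lags.** With compact support and a smooth transition density, $2L+1$ periods identify $U$ for every known $b$ outside a finite set (Theorem 1). With a long history, $U$ is identified for every known $b$ such that impulse responses grow more slowly than $b^{-t/2}$ (Theorem 2).

2. **One bounded good and one lag.** Three periods identify $U$, given $b$, whenever $b\kappa<1$. The constant $\kappa$ is observable and is at most one under stochastic monotonicity. The threshold is sharp (Theorem 3). Under sign restrictions, one binary instrument identifies $b$ as well (Theorem 4).

3. **Habits in asset pricing.** In a bounded, stationary, uniformly mixing economy, returns identify $b$ and reduce (2) to (1), even if the state is hidden. The conditions of Theorems 2–4 then identify internal habit preferences up to scale. Those of Theorem 4 also identify $\theta$ (Theorem 5).

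4. **Estimation.** In the model of Theorem 4, with independent sampling and Hölder smoothness, we estimate the cross-partial of $U$ at the minimax rate (Theorem 6).

Like EHLLS, we exclude unobserved payoff shocks and measurement error in choices. We do allow unobserved news and state variables, so the observed data need not be Markov.

Section 2 discusses related work. Section 3 contains the identification results, Section 4 defines the estimator, and Section 5 gives its rate. Section 6 concludes. Derivations and proofs are in the Appendix.

## 2. LITERATURE REVIEW

Quadratic versions of (1) have long been estimated by instrumental variables; see Kennan (1979) for adjustment costs and Becker, Grossman, and Murphy (1994) for addiction. The nonparametric counterpart of that approach rests on completeness (Newey and Powell, 2003). Chen and Ludvigson (2009) compare internal and external habits in a semiparametric model, under high-level identification conditions. Gayle and Khorunzhina (2018) study parametric habits in household data, and Crawford (2010) gives revealed preference conditions under perfect foresight.

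The idea of exploiting a second-kind structure in Euler equations is due to EHLLS and their earlier working papers. Chen, Chernozhukov, Lee, and Newey (2014) and Christensen (2015) use it for external habits. Christensen handles overlapping lags by showing that a power of the operator is compact, and our Theorem 1 borrows this device. The operators in those papers are positive and act on a marginal utility or a habit factor. Ours differentiate the unknown function and are not positive in general. The first step of our Theorem 5 uses the change of measure and long-run limit of Hansen and Scheinkman (2009).

The closest results on payoffs with continuous choices are Schrimpf (2011) and Blevins (2014). Both work with a specified Markov state and allow private payoff shocks, which we do not. Schrimpf derives an integro-differential equation containing a second-kind operator. He identifies the payoff from one known partial derivative and a state variable excluded from the payoff. Our observed price plays the role of his known derivative. We need no observed Markov state and, given $b$, no excluded variable.

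Null payoffs are the null Lagrangians of the calculus of variations and the shaping rewards of Ng, Harada, and Russell (1999). Our results on $b$ parallel those of Magnac and Thesmar (2002) and Abbring and Daljord (2020) for discrete choice. The calculation behind Theorem 2 is a discounted stochastic version of the conservation of the symplectic form in discrete mechanics (Marsden and West, 2001). Its economic counterpart is reciprocity of demand (Samuelson, 1972; Browning, 1991). The growth bound $b^{-t/2}$ is familiar from linear models (Hansen and Sargent, 1980). To our knowledge, reciprocity has not previously been used to identify a nonparametric payoff when the agent's information is unobserved.

## 3. IDENTIFICATION

Choices lie in $\mathcal X\subseteq\mathbb R^d$, a product of closed intervals of positive length, possibly unbounded. Let $L\ge1$ and $\mathcal S=\mathcal X^{L+1}$, with typical element $s=(x_0,\ldots,x_L)$. Write $U_{ij}$ for the Jacobian of $U_i$ with respect to $x_j$.

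The parameter space $\mathcal U$ consists of the $L+1$ times continuously differentiable functions on $\mathcal S$ with bounded second derivatives. We write $(b,U)$ for the truth and $(\beta,W)$ for a candidate. The filtration $\mathcal I_t$ contains current and past choices.

**Definition 1.** *For $\beta\in[0,1)$, the space $\mathcal N_\beta$ of null payoffs consists of the functions*

$$N(s)=\varphi(x_1,\ldots,x_L)-\beta\varphi(x_0,\ldots,x_{L-1})$$

*with $\varphi$ continuously differentiable.*

For every bounded plan, $\sum_{t\ge0}\beta^tN(S_t)=\varphi(X_{-1},\ldots,X_{-L})$, which the agent cannot affect. Also $\Lambda_t(\beta,N)=0$ identically, since the terms cancel in pairs. Thus $U$ and $U+N$ represent the same preferences when $N\in\mathcal N_b$. Constants are null payoffs.

**Assumption S.**

1. $S_0$ has a Lebesgue density that is positive almost everywhere on $\mathcal S$.
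2. $X_t$ and $P_t$ are integrable, and (1) holds for some $(b,U)\in[0,1)\times\mathcal U$.

Let $Z$ be an observed variable in $\mathcal I_0$. We use three observable implications of (1):

$$E[\Lambda_0(\beta,W)-P_0\mid S_0]=0, \tag{3}$$

$$E[\Lambda_0(\beta,W)-P_0\mid S_0,Z]=0, \tag{4}$$

$$E[\Lambda_t(\beta,W)-P_t\mid X_t,\ldots,X_{-L}]=0\quad\text{for all }t\ge0. \tag{5}$$

Results based on (3) or (4) need (1) only at $t=0$.

**Definition 2.** *A set of moment conditions identifies $U$ if every solution with $\beta=b$ lies in $U+\mathcal N_b$. It identifies $(b,U)$ if, in addition, it has no solution with $\beta\in[0,1)\setminus\{b\}$.*

The quadratic case shows why excluded instruments may be unnecessary. Let $d=L=1$ and $U=wx_0x_1-ax_0^2/2$, so that $\Lambda_0=wX_{-1}-aX_0+bwX_1$. Suppose that $E[X_1\mid S_0]=\phi_1X_0+\phi_2X_{-1}$. In the regression of $P_0$ on $S_0$, the coefficient on $X_{-1}$ is $w(1+b\phi_2)$. Stationarity implies $|\phi_2|\le1$, so this coefficient determines $w$, and the other coefficient then determines $a$. The argument works because the same $w$ multiplies the lag and the lead.

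We first extend this argument using only smoothness.

**Assumption C.** $\mathcal X$ is compact. Given $S_0=s$, the vector $(X_1,\ldots,X_L)$ has a density $f(y\mid s)$. This density and its $s$-derivatives up to order $2L+1$ are continuous in $(y,s)$.

Let $B_0$ be the space of $d$-vector valued functions on $\mathcal S$ with continuous mixed derivatives of order at most one in each of $x_1,\ldots,x_L$. Its norm is the largest supremum norm among the function and these derivatives. Fix a point $x^*\in\mathcal X$.

**THEOREM 1.** *Let Assumptions S and C hold. There is a finite set $\mathcal E\subset(0,1)$, depending only on $f$ and $x^*$, with the following properties.*

*(i) For $\beta\in[0,1)\setminus\mathcal E$, equation (3) has at most one solution modulo $\mathcal N_\beta$. Under the normalization $W(x^*,\cdot)=0$, the marginal payoff $W_0$ is the image of $E[P_0\mid S_0=\cdot\,]$ under a bounded linear operator on $B_0$.*

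*(ii) For $\beta\in\mathcal E$, the solutions of (3), if any, form a finite-dimensional affine space modulo $\mathcal N_\beta$.*

*(iii) If $E[P_0\mid S_0,Z]\ne E[P_0\mid S_0]$ with positive probability, then (4) has a solution for only finitely many $\beta\in[0,1)$.*

Part (i) says that the problem is well posed. The condition in (iii) says that the data reject myopia, since a myopic agent would satisfy $E[P_0\mid S_0,Z]=U_0(S_0)$.

Our main result removes the exceptional set, as well as compact support. It uses a stability condition on the distribution of choices.

**Assumption I.** The observed choices have the same law as a process generated by

$$X_t=Q_t(X_{t-1},\ldots,X_{-L},\varepsilon_t),\qquad t\ge1,$$

where $Q_t$ is a measurable map into $\mathcal X$ and $S_0,\varepsilon_1,\varepsilon_2,\ldots$ are independent. Let $\xi_t(s)$, $t\ge-L$, be the random path started at $S_0=s$. On the interior of $\mathcal S$:

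1. $\xi_t$ is continuously differentiable, $E|\xi_t(s)|<\infty$, and $E\sup_{s\in K}|\partial\xi_t(s)|^2<\infty$ for each compact $K$;
2. $b^tE|\partial\xi_t(s)|^2\to0$ for each $s$.

A representation of this form always exists, for example by successive conditional quantiles. The $\varepsilon_t$ need not be the agent's shocks. The content of the assumption is that the impulse responses $\partial\xi_t$ exist and do not explode.

Assumption I holds for every Gaussian process with $\operatorname{Var}(S_0)$ nonsingular and $b^t\operatorname{Var}(X_t)\to0$, because then $\partial\xi_t=\operatorname{Cov}(X_t,S_0)\operatorname{Var}(S_0)^{-1}$. This includes unit roots, trends and moving averages. It also holds for integrable nonlinear autoregressions in which the map $S_{t-1}\mapsto S_t$ is continuously differentiable, with a fixed Lipschitz constant below $b^{-1/2}$ in some norm.

Let $\pi_t(s)$ be the regression $E[P_t\mid X_t,\ldots,X_{-L}]$ evaluated along the path started at $s$. The proof shows that it has a differentiable version. Write $\partial_j$ for the Jacobian with respect to $x_j$.

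**THEOREM 2.** *Under Assumptions S and I, conditions (5) identify $U$. Moreover, at every interior point $s$,*

$$U_{0L}(s)=\sum_{t=0}^\infty b^tE\left[(\partial_0\xi_t)^\top\partial_L\pi_t-(\partial_0\pi_t)^\top\partial_L\xi_t\right]. \tag{6}$$

*If $L=1$ and $X_1$ has a density given $S_0$, Assumption I may instead be imposed on the homogeneous Markov chain with that transition density. In that case (3) alone identifies $U$.*

Formula (6) compares two changes in the initial condition. It multiplies the quantity response to each change by the price response to the other, and takes the discounted difference. Under time-separable utility the difference is zero, by symmetry of demand. In general, all dates cancel except the first, and what remains is the complementarity between the current choice and the oldest lag.

### 3.1. Three Periods of Data

Let $d=L=1$, rescale a compact $\mathcal X$ to $[0,1]$, and write $(Y,C,V)=(X_1,X_0,X_{-1})$. Whenever Assumption V below is in force, we enlarge $\mathcal U$ to the continuously differentiable functions with a continuous cross-partial. Let $w=U_{01}$ and $p(c,v)=E[P_0\mid C=c,V=v]$.

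**Assumption V.** $F(y\mid c,v)=\Pr(Y\le y\mid C=c,V=v)$ and its derivative $F_v$ with respect to $v$ are continuous on $[0,1]^3$.

Since $U_1(Y,c)=U_1(1,c)-\int_Y^1w(y,c)\,dy$, equation (3) reads

$$p(c,v)=U_0(c,v)+bU_1(1,c)-b\int_0^1w(y,c)F(y\mid c,v)\,dy. \tag{7}$$

Differentiating with respect to $v$ leaves an equation in $w$ alone:

$$w-bJw=p_v,\qquad Ju(c,v)\equiv\int_0^1u(y,c)F_v(y\mid c,v)\,dy. \tag{8}$$

Define

$$\kappa=\max_{y,c}\int_0^1|F_v(y\mid c,v)|\,dv.$$

If $F(y\mid c,\cdot)$ is monotone for each $(y,c)$, in either direction, then $\kappa\le1$, because $F$ is a probability. No bound on the strength of the dependence is needed.

**THEOREM 3.** *(i) Let Assumptions S and V hold. For every $\beta\in[0,1)$ with $\beta\kappa<1$, equation (3) has exactly one solution modulo $\mathcal N_\beta$. Its cross-partial is $w_\beta=\sum_{k\ge0}\beta^kJ^kp_v$, and one representative is*

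$$W(c,v)=-\int_c^1\left[p(x,v)+\beta\int_0^1w_\beta(y,x)F(y\mid x,v)\,dy\right]dx. \tag{9}$$

*In particular, (3) identifies $U$ if $b\kappa<1$.*

*(ii) For every $b\in(0,1)$ and $K>1/b$, there is a stationary model satisfying Assumptions S, C and V, with $\kappa\le K$, in which neither (3) nor (5) identifies $U$.*

Part (ii) also shows that the exceptional set in Theorem 1 can be nonempty and that Assumption I cannot be dropped from Theorem 2.

When $\kappa\le1$, part (i) shows that every discount factor fits (3). Identifying $b$ therefore requires a further moment. For scalar $Z$, let

$$\zeta=Z-E[Z\mid C,V],\qquad q(y,c)=E[\zeta1\{Y>y\}\mid C=c].$$

**Assumption M.**

1. $F_v\ge0$.
2. Either $w>0$ almost everywhere or $w<0$ almost everywhere.
3. $Z$ is bounded, $q\ge0$, and $q$ is not almost everywhere zero.

Condition M.1 describes momentum: among agents at the same level today, those who came from a lower level tend to go higher. Condition M.2 makes adjacent choices complements everywhere or substitutes everywhere. It restricts only the true payoff, not the candidates. Condition M.3 holds if a binary $Z$, such as news of a price cut, shifts $Y$ upward in the first-order stochastic sense given $(C,V)$. Conditions M.1 and M.3 involve only observables.

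**THEOREM 4.** *Under Assumptions S, V and M, condition (4) identifies $(b,U)$.*

### 3.2. Habits in Asset Pricing

We now consider (2), with $d=1$, $b\in(0,1)$ and $\theta\in[0,1)$. Assumption S.2 is no longer imposed. First, the finite identified set of EHLLS (Thm. 1) extends to internal habits and unobserved information.

**PROPOSITION 1.** *Let Assumptions S.1 and C hold. Suppose that $R_1$ is integrable and that $(X_1,\ldots,X_{L+1})$ has a density given $S_0$. Suppose also that the product of this density with $E[R_1\mid X_1,\ldots,X_{L+1},S_0]$ has the smoothness in Assumption C. Then*

$$E[\Lambda_0(\beta,W)-\beta R_1\Lambda_1(\beta,W)\mid S_0]=0$$

*has a solution $W\notin\mathcal N_\beta$ for only finitely many $\beta\in[0,1)$. Each solution space is finite dimensional modulo $\mathcal N_\beta$.*

For point identification we use the whole observed history $\mathcal O_t=\sigma(X_r,R_r,Z_r:r\le t)$, where $Z_0=Z$.

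**Assumption H.**

1. $\mathcal X$ is compact and (2) holds with $U\in\mathcal U$. Both $R_t$ and $\lambda_t$ lie between two positive constants.
2. $\mathcal I_t$ is the history of a stationary Markov process $(\Xi_t)_{t\in\mathbb Z}$, possibly unobserved, and $(S_t,R_t,Z_t)$ is a fixed function of $\Xi_t$.
3. For some $m\ge1$, $\epsilon>0$ and probability measure $\nu$, we have $\Pr(\Xi_m\in\cdot\mid\Xi_0)\ge\epsilon\nu(\cdot)$ almost surely.

Call $(\beta,\tilde\theta,W)\in(0,1)\times[0,1)\times\mathcal U$ *admissible* if $\tilde\mu_t=E[\Lambda_t(\tilde\theta,W)\mid\mathcal O_t]$ is bounded below by a positive constant and

$$\tilde\mu_t=\beta E[\tilde\mu_{t+1}R_{t+1}\mid\mathcal O_t].$$

By iterated expectations, any rival model (2) with marginal utility of wealth bounded below by a positive constant is admissible, whatever information beyond $\mathcal O_t$ it gives the agent.

**THEOREM 5.** *Let Assumptions S.1 and H hold, and let $(\beta,\tilde\theta,W)$ be admissible. Then $\beta=b$. Furthermore:*

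*(i) Suppose that habits are internal in both models, so $\theta=b$ and $\tilde\theta=\beta$. If Assumption I holds, or if $L=1$, Assumption V holds and $b\kappa<1$, then $W\in\gamma U+\mathcal N_b$ for some $\gamma>0$.*

*(ii) If $L=1$ and Assumptions V and M hold, then $\tilde\theta=\theta$ and $W\in\gamma U+\mathcal N_\theta$ for some $\gamma>0$.*

Part (i) identifies the consumer's ranking of all consumption plans with values in $\mathcal X$. Part (ii) distinguishes internal from external habits, and from intermediate cases, without a functional form for utility.

## 4. ESTIMATION FROM A SHORT PANEL

Return to the model of Theorem 4, and suppose that we observe a random sample $(Y_i,C_i,V_i,P_i,Z_i)$, $i=1,\ldots,n$. Fix a smoothness order $\alpha>1$ and a known bound $\bar b<1$ on $b$.

Divide $[0,1]^2$ into squares of side $h=1/\lceil(n/\log n)^{1/(2\alpha+2)}\rceil$. On each square, regress $P_i$, $Z_i$ and $1\{Y_i\le y\}$ on a polynomial in $(C_i,V_i)$ of degree $r=\lceil\alpha\rceil-1$. Call the fitted functions $\hat p$, $\hat z$ and $\hat F(y\mid\cdot)$, and differentiate them within squares. Let $\hat J$ be the operator in (8) with $\hat F_v$ in place of $F_v$, and set

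$$\hat w_\beta=(I-\beta\hat J)^{-1}\hat p_v.$$

The operator $\hat J$ maps the piecewise polynomials of degree at most $2r$ in $c$ and $r$ in $v$ into themselves. Computing $\hat w_\beta$ is therefore a finite linear system, and no regularization of the inverse is involved.

With $\hat\zeta_i=Z_i-\hat z(C_i,V_i)$, let $\hat b$ minimize the absolute value of

$$\hat M(\beta)=\frac1n\sum_{i=1}^n\hat\zeta_i\left[\beta\int_0^{Y_i}\hat w_\beta(y,C_i)\,dy-P_i\right]$$

over $[0,\bar b]$. Set $\hat w=\hat w_{\hat b}$, and obtain $\hat U$ by substituting the estimates into (9). If a required inverse does not exist, set the estimators to zero. The probability of this event tends to zero.

## 5. ASYMPTOTIC THEORY

**Assumption E.**

1. The density of $(C,V)$ is bounded above and away from zero.
2. The functions $p$, $E[Z\mid(C,V)=\cdot\,]$ and $F(y\mid\cdot)$, $y\in[0,1]$, lie in one Hölder ball of order $\alpha$.
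3. Given $(C,V)$, the error $P_0-p(C,V)$ is sub-Gaussian with a fixed parameter.

Define

$$\ell(u)=E\left[\zeta\int_0^Yu(y,C)\,dy\right]=E\int_0^1u(y,C)q(y,C)\,dy,\qquad r_n=\left(\frac{\log n}{n}\right)^{\frac{\alpha-1}{2\alpha+2}}.$$

Assumption M implies $\ell(w)\neq0$, and $|\ell(w)|$ measures the strength of the instrument.

**THEOREM 6.** *Let Assumptions S, V, M and E hold, with $b\le\bar b$, and normalize $U$ as in (9). Then*

$$|\hat b-b|+\|\hat w-w\|_\infty+\|\hat U-U\|_\infty=O_P(r_n).$$

*The bound is uniform over classes of models with common constants in the assumptions and with $|\ell(w)|$ bounded away from zero. For each $b\in[0,\bar b]$, there are such a class, with discount factor $b$, and a constant $c_0>0$ for which*

$$\liminf_{n\to\infty}\ \inf_{\tilde w}\ \sup\ \Pr\left(\|\tilde w-w\|_\infty\ge c_0r_n\right)>0.$$

*The infimum is over all estimators and the supremum is over the class.*

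The rate $r_n$ is Stone's (1982) rate for a first derivative of a bivariate regression. For a myopic agent, $w=p_v$ is exactly such a derivative. Forward-looking behavior, hidden information and an unknown discount factor thus leave the optimal rate for $w$ unchanged. We do not claim that $r_n$ is optimal for $b$ or for the level of $U$.

## 6. CONCLUSIONS

The leads and lags in an Euler equation are derivatives of one payoff function. Under conditions on the observed distribution of choices, this restriction does the work usually assigned to excluded instruments and completeness. Given the discount factor, it determines the payoff up to terms that do not affect preferences.

Several questions remain open. In the model with prices, we point identify the discount factor only for one good and one lag; otherwise we obtain a finite set. Theorem 5 excludes trending consumption. Our estimation theory gives rates but no limiting distributions, and it does not cover the asset pricing model.

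## APPENDIX

## A. EULER EQUATION DERIVATION

Suppose that the agent maximizes $E\sum_{t\ge0}b^t[U(S_t)-P_t^\top X_t]$. At an interior optimum, perturbing $X_t$ on an event in $\mathcal I_t$ gives (1). The equation still holds if $P_t$ is recorded with an error that has mean zero given $\mathcal I_t$.

A consumer with internal habits can save one more unit at $t$ and consume the proceeds at $t+1$. This gives $E[\Lambda_t(b,U)-bR_{t+1}\Lambda_{t+1}(b,U)\mid\mathcal I_t]=0$, which is (2) with $\theta=b$. A consumer who ignores the effect on future habits has $\theta=0$.

**Compatibility of the assumptions.** Take any bounded adapted process $X_t$ and any concave $U\in\mathcal U$, and set $P_t=E[\Lambda_t(b,U)\mid\mathcal I_t]$. For any other bounded adapted plan with the same initial lags, concavity gives

$$E\sum_tb^t[U(\tilde S_t)-U(S_t)]\le E\sum_tb^tP_t^\top(\tilde X_t-X_t).$$

Hence $X_t$ is optimal at these prices.

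For an example, let each $Z_t$ be uniform on $[0,1]$ and independent of $X_t$ and the past. Let $X_{t+1}$ have conditional density $1+(2y-1)(Z_t-X_{t-1})/2$ on $[0,1]$, and take the stationary version. Then Assumptions C, V and M hold whenever $U_{01}>0$. Assumption H also holds if $U_0$ is large enough, $R_{t+1}=\lambda_t/(b\lambda_{t+1})$, and $\Xi_t=(S_t,Z_t,S_{t-1},Z_{t-1})$.

**Why internal habits need a separate argument.** For internal habits, Appendix A of EHLLS sets $g(S_t)=E[\lambda_t\mid S_t]$. Their equation for $g$ then requires

$$E[\lambda_{t+1}R_{t+1}\mid S_t]=E[g(S_{t+1})R_{t+1}\mid S_t].$$

This holds if $\lambda_t$ is a function of $S_t$, but it can fail otherwise. Under Assumption H, let $R_{t+1}=\lambda_t/(b\lambda_{t+1})$ and $\rho_t=g(S_t)/\lambda_t$. The equation for $g$ would imply $E[\rho_1/\rho_0]=1$, while stationarity gives $E\log(\rho_1/\rho_0)=0$. By Jensen's inequality $\rho_1=\rho_0$, and by ergodicity $\rho_t$ is constant. With these returns, the equation therefore holds only if $\lambda_t$ is a function of $S_t$. In the example above with $\theta=b$, $\lambda_t$ is strictly increasing in $Z_t$, so the equation fails.

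## B. AUXILIARY RESULTS

### B.1. Lead Operators

Let $\mathcal X$ be compact. For $0\le k\le L+1$ and $0\le r\le L$, put

$$n_r(k)=1\{r\ge1\}+1\{r>L-k\}.$$

Let $B_k$ be the Banach space of functions $a:\mathcal S\to\mathbb C^d$ with continuous mixed derivatives of order at most $n_r(k)$ in each block $x_r$. This agrees with the definition of $B_0$ in Section 3. Every derivative in the norm of $B_0$ has its full gradient controlled by the norm of $B_{L+1}$. By the Arzelà–Ascoli theorem, the inclusion $B_{L+1}\subset B_0$ is compact.

Define

$$Ha(s)=\int_0^1a(x^*+t(x_0-x^*),x_1,\ldots,x_L)^\top(x_0-x^*)\,dt.$$

Let $G_0a=a$, and for $i\ge1$ let $G_ia$ be the gradient of $Ha$ in $x_i$. If $W\in\mathcal U$ satisfies $W(x^*,\cdot)=0$, then $a=W_0$ lies in $B_0$, $Ha=W$, and $G_ia=W_i$.

A *lead operator* is a map

$$Ta(s)=\int k(y\mid s)\,(G_ia)(\sigma_j(y,s))\,dy,\qquad j\ge1,\quad 0\le i\le\min(j,L).$$

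Here $k$ has the smoothness in Assumption C, and $\sigma_j(y,s)$ consists of the first $L+1$ blocks of $(y_j,\ldots,y_1,x_0,\ldots,x_L)$.

**LEMMA B1.** *Let $T(\beta)$ be a polynomial in $\beta$ with $T(0)=0$, whose coefficients are finite sums of lead operators. Then $I+T(\beta)$ has a finite-dimensional kernel in $B_0$ for every $\beta\in\mathbb C$. Outside a set with no accumulation point in $\mathbb C$, which does not contain zero, it has a bounded inverse. The inverse is meromorphic in $\beta$.*

**Proof.** We first show that a lead operator is bounded from $B_k$ to $B_{k+1}$ for $k\le L$. Differentiate $Ta$ at most $n_r(k+1)$ times in each block $x_r$. By the Leibniz rule, each derivative in $x_r$ falls either on the kernel or, if $r+j\le L$, on block $r+j$ of $a$. Block $0$ of $a$ is never differentiated.

If $i\ge1$, the operator $G_i$ adds one derivative in block $i$. When $i<j$, that block receives no other derivative, and $n_i(k)\ge1$. When $i=j$, it is the block occupied by $x_0$. In all cases the required derivatives of $a$ are controlled by its $B_k$ norm, because for $r+j\le L$,

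$$n_{r+j}(k)\ge1+1\{r>L-k-1\}=n_r(k+1)+1\{r=0\}.$$

It follows that $K(\beta)=(-T(\beta))^{L+1}$ maps $B_0$ boundedly into $B_{L+1}$, so it is compact on $B_0$. It is a polynomial in $\beta$, and $K(0)=0$.

We now use the analytic Fredholm theorem (Steinberg, 1968). If $K$ is an analytic family of compact operators on a Banach space, indexed by a connected open set, and $I-K$ is invertible at one point, then $(I-K)^{-1}$ exists off a discrete set and is meromorphic on the whole open set. The lemma follows from the factorization

$$I-K(\beta)=(I+T(\beta))\sum_{r=0}^L(-T(\beta))^r,$$

whose factors commute. In particular, the kernel of $I+T(\beta)$ lies in the finite-dimensional kernel of $I-K(\beta)$. □

### B.2. Reciprocity

Under Assumption I, let $\sigma_t(s)=(\xi_t(s),\ldots,\xi_{t-L}(s))$. For $D\in\mathcal U$, define

$$\pi_t^D(s)=E\Big[\sum_{j=0}^Lb^jD_j(\sigma_{t+j}(s))\ \Big|\ \varepsilon_1,\ldots,\varepsilon_t\Big]$$

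by integrating out the later shocks.

**LEMMA B2.** *Let Assumption I hold, and let $D\in\mathcal U$ depend only on $x_0,\ldots,x_l$, where $1\le l\le L$. Then $\pi_t^D$ is almost surely continuously differentiable on the interior of $\mathcal S$, and there*

$$D_{0l}(s)=\sum_{t=0}^\infty b^tE\left[(\partial_0\xi_t)^\top\partial_l\pi^D_t-(\partial_0\pi^D_t)^\top\partial_l\xi_t\right].$$

**Proof.** The Hessian of $D$ is bounded. By Assumption I.1 and dominated convergence on a countable exhaustion by compact boxes, we may differentiate $\pi_t^D$ under the expectation, and the derivative is continuous.

Fix $s$ and $e,e'\in\mathbb R^d$. Let $\delta$ be the derivative in direction $e$ in block $0$, and $\delta'$ the derivative in direction $e'$ in block $l$. For $\tau\ge0$ and $0\le i,j\le l$, put

$$\Gamma_\tau(j,i)=b^\tau E\left[(\delta\xi_{\tau-j})^\top D_{ji}(\sigma_\tau)\,\delta'\xi_{\tau-i}\right].$$

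The derivatives of $\xi_t$ are square integrable and depend only on $\varepsilon_1,\ldots,\varepsilon_t$. Iterated expectations and the symmetry $D_{ij}=D_{ji}^\top$ give

$$\sum_{t=0}^Nb^tE[(\delta\xi_t)^\top\delta'\pi_t^D]=\sum_{\tau=0}^{N+l}\ \sum_{i,j:\ 0\le\tau-j\le N}\Gamma_\tau(j,i),$$

$$\sum_{t=0}^Nb^tE[(\delta'\xi_t)^\top\delta\pi_t^D]=\sum_{\tau=0}^{N+l}\ \sum_{i,j:\ 0\le\tau-i\le N}\Gamma_\tau(j,i).$$

Consider first the terms with $\tau\le N$. The first sum omits those with $j>\tau$. These vanish, because $\delta\xi_r=0$ for $r<0$. The second sum omits those with $i>\tau$. For $r<0$ we have $\delta'\xi_r=0$ unless $r=-l$, so these vanish unless $\tau=0$ and $i=l$, and then only $j=0$ contributes. The terms with $\tau\le N$ therefore differ by exactly

$$\Gamma_0(0,l)=e^\top D_{0l}(s)e'.$$

The terms with $\tau>N$ vanish if $b=0$. Otherwise, by the Cauchy–Schwarz inequality, their total is at most a constant times $\max_{|r-N|\le l}b^rE|\partial\xi_r(s)|^2$. This tends to zero by Assumption I.2. □

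### B.3. The Operator $J$

**LEMMA B3.** *Let Assumption V hold, and let $\bar F=\|F_v\|_\infty$. For bounded measurable $u$ and $k\ge2$,*

$$\|J^ku\|_\infty\le\bar F^2\kappa^{k-2}\|u\|_\infty.$$

*Hence, for $\beta\ge0$ with $\beta\kappa<1$, the series $(I-\beta J)^{-1}=\sum_k\beta^kJ^k$ converges in operator norm on the bounded measurable functions. It maps continuous functions to continuous functions.*

**Proof.** Let $\|\cdot\|_1$ be the Lebesgue $L^1$ norm on $[0,1]^2$. Integrating first in $v$,

$$\|Ju\|_1\le\iint|u(y,c)|\left(\int|F_v(y\mid c,v)|\,dv\right)dy\,dc\le\kappa\|u\|_1.$$

Also,

$$|J^2u(c,v)|\le\bar F\int|Ju(y,c)|\,dy\le\bar F^2\iint|u(y',y)|\,dy'dy=\bar F^2\|u\|_1.$$

Combining the two gives the bound. Finally, $J$ is bounded in supremum norm and preserves continuity. □

### B.4. First-Step Regressions

**LEMMA B4.** *Let Assumption E.1 hold. There are events $\Omega_n$, determined by the regressors, with $\Pr(\Omega_n)\to1$ and the following property. Suppose that a response has regression function $u$ in a fixed Hölder ball of order $\alpha$, and conditionally sub-Gaussian errors with a fixed parameter. Then its fit $\hat u$ from Section 4 satisfies, on $\Omega_n$,*

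$$E\left[\|\hat u-u\|_\infty+h\|\hat u_v-u_v\|_\infty\mid(C_i,V_i)_{i\le n}\right]\le\mathrm{const}\cdot h^\alpha.$$

**Proof.** On each square, use monomials in coordinates rescaled to $[0,1]^2$. The expected Gram matrix, divided by $nh^2$, has eigenvalues between two positive constants. Since $nh^2/\log n\to\infty$, Bernstein's inequality and a union bound show that the same holds for all sample Gram matrices with probability tending to one. Let $\Omega_n$ be that event.

On each square, $u$ is within $O(h^\alpha)$ of its Taylor polynomial, and the $v$-derivatives are within $O(h^{\alpha-1})$. On $\Omega_n$, the fitted coefficients differ from the Taylor coefficients by $O(h^\alpha)$ plus a centered sub-Gaussian vector of scale $O((nh^2)^{-1/2})$. The expected maximum norm of these vectors over the $h^{-2}$ squares is

$$O\big(\sqrt{\log n/(nh^2)}\big)=O(h^\alpha).$$

Differentiating the rescaled monomials contributes a factor $h^{-1}$. □

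## C. MAIN PROOFS

**Proof of Theorem 1.** We first justify the normalization. For $v\in\mathcal X^L$, let $\tau v=(x^*,v_1,\ldots,v_{L-1})$. Given $(\beta,W)$, set

$$\varphi(v)=-\sum_{k\ge0}\beta^kW(x^*,\tau^kv).$$

Since $\tau^kv$ is constant for $k\ge L$, the function $\varphi$ is as smooth as $W$. It satisfies $\varphi(v)-\beta\varphi(\tau v)=-W(x^*,v)$. Adding the corresponding null payoff to $W$ gives $W(x^*,\cdot)=0$ and leaves $\Lambda_t(\beta,W)$ unchanged.

For normalized $W$ and $a=W_0$, we have $E[W_j(S_j)\mid S_0=s]=T_ja(s)$, where $T_j$ is the lead operator with kernel $f$ and $i=j$. Put $T(\beta)=\sum_{j=1}^L\beta^jT_j$. Applied to the true model, this shows that $E[P_0\mid S_0=\cdot\,]$ has a version $p\in B_0$. By Assumption S.1 and continuity, (3) is equivalent to

$$(I+T(\beta))a=p.$$

Let $\mathcal E$ be the set of $\beta\in[0,1)$ at which $I+T(\beta)$ is not invertible. By Lemma B1 it is finite and excludes zero. Since $W=Ha$, parts (i) and (ii) follow from that lemma.

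For (iii), let $\Delta=E[P_0\mid S_0,Z]-E[P_0\mid S_0]$. Let $\eta$ be the vector of signs of $\Delta$, minus its conditional mean given $S_0$. Then $\eta$ is bounded, $E[\eta\mid S_0]=0$, and $E[\eta^\top P_0]=\sum_kE|\Delta_k|>0$. Put $a_\beta=(I+T(\beta))^{-1}p$. If (4) has a solution at $\beta\notin\mathcal E$, then $\beta$ is a zero of

$$E[\eta^\top P_0]-\sum_{j=1}^L\beta^jE[\eta^\top(G_ja_\beta)(S_j)].$$

This function is meromorphic on $\mathbb C$ and nonzero at the origin. It therefore has finitely many zeros in $[0,1]$. □

**Proof of Theorem 2.** In the representation of Assumption I, future choices are functions of $(X_t,\ldots,X_{-L})$ and of shocks that are independent of $(S_0,\varepsilon_1,\ldots,\varepsilon_t)$. Hence, for every $D\in\mathcal U$,

$$\pi_t^D(S_0)=E[\Lambda_t(b,D)\mid X_t,\ldots,X_{-L}]\quad\text{a.s.} \tag{C.1}$$

Thus $\pi_t^U$ is a version of $\pi_t$, and Lemma B2 gives (6).

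Now let $W$ solve (5) with $\beta=b$, and put $D=W-U$. The right side of (C.1) is zero. By Fubini's theorem and Assumption S.1, almost surely $\pi_t^D(s)=0$ for almost every $s$. By continuity, this holds for every interior $s$.

We remove the lags from $D$ one at a time. Suppose that $D$ depends only on $x_0,\ldots,x_l$, with $l\ge1$. Lemma B2 gives $D_{0l}=0$. Since the domain is a product of intervals,

$$D(x_0,\ldots,x_l)=D(x_0,\ldots,x_{l-1},x^*)+\varphi(x_1,\ldots,x_l),$$

where

$$\varphi(x_1,\ldots,x_l)=D(x^*,x_1,\ldots,x_l)-D(x^*,x_1,\ldots,x_{l-1},x^*).$$

Subtract the null payoff $\varphi(x_1,\ldots,x_l)-b\varphi(x_0,\ldots,x_{l-1})$ from $D$. The result lies in $\mathcal U$, has the same $\pi_t^D$, and depends only on $x_0,\ldots,x_{l-1}$.

After $L$ such steps, $D$ depends only on $x_0$. Then $D_0=\pi_0^D=0$, so $D$ is constant and hence null. This proves $W-U\in\mathcal N_b$.

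For the last statement, (3) gives

$$D_0(s)+b\int D_1(y,x_0)f(y\mid s)\,dy=0\quad\text{for almost every }s.$$

In the Markov chain started from $S_0$ with transition density $f$, every $S_t$ has a density. The right side of (C.1) is therefore zero for that chain at every $t$, and the same argument applies. □

**Proof of Theorem 3.** (i) Equation (7) shows that $p$ has a continuous version with $p_v$ continuous. By Lemma B3, $w_\beta$ is continuous and satisfies $w_\beta=p_v+\beta Jw_\beta$. The bracket in (9) therefore has $v$-derivative $w_\beta(x,v)$. So $W\in\mathcal U$, $W_{01}=w_\beta$ and $W_1(1,\cdot)=0$. Substitution shows that $(\beta,W)$ satisfies (7), which is (3).

Let $D$ be the difference of two solutions. By (8), $(I-\beta J)D_{01}=0$, so $D_{01}=0$. Hence $D(c,v)=u(c)+\varphi(v)$. Equation (7) gives $u'+\beta\varphi'=0$, so $D\in\mathcal N_\beta$.

(ii) Choose smooth functions $A$, $G$ and $B$ on $[0,1]$ as follows.

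- Let $0\le A\le1$, with $A(0)=A(1)=0$ and $A=1$ on $[1/3,2/3]$.
- Let $G$ be supported in $[1/3,2/3]$, with $\int G=0$, $\int|G'|=K$ and $\|G\|_\infty\|A'\|_\infty<1$. A small, rapidly oscillating function that is odd about $1/2$ has these properties.
- Let $|B|\le1$ and $\int BG'=1/b$. Since $K>1/b$, a scaled smooth approximation to the sign of $G'$ will do.

Let $X_t$ be the second-order Markov chain with

$$F(y\mid c,v)=y+A(y)B(c)G(v).$$

Its transition density $1+A'(y)B(c)G(v)$ is smooth and positive, and $\kappa\le K$. Because $\int G=0$, the uniform law of $(C,V)$ is stationary. Take any smooth $U$, let $\mathcal I_t$ be the history of choices, and set $P_t=E[\Lambda_t(b,U)\mid\mathcal I_t]$.

The function $u(c,v)=B(c)G'(c)G'(v)$ is not identically zero, and

$$Ju(c,v)=B(c)G'(v)G'(c)\int_0^1A(y)B(y)G'(y)\,dy=u(c,v)/b.$$

Define $D$ by (9), with $p=0$, $\beta=b$, and $u$ in place of $w_\beta$. It is smooth. As in part (i), $D_{01}=u$ and $E[\Lambda_0(b,D)\mid S_0]=0$. By the Markov property, $U+D$ solves both (3) and (5). When $L=1$, null payoffs have zero cross-partial, so $D\notin\mathcal N_b$. □

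**Proof of Theorem 4.** Assumption M.1 implies that $\kappa\le1$ and that $J$ preserves nonnegativity. Let $(\beta,W)$ solve (4). It also solves (3), so $W_{01}=w_\beta$ by Theorem 3.

Multiply (4) by $\zeta$ and take expectations. We have $E[\zeta\mid C,V]=0$ and $W_1(Y,C)=W_1(0,C)+\int_0^Yw_\beta(y,C)\,dy$. Therefore

$$M(\beta)\equiv\beta\ell(w_\beta)-E[\zeta P_0]=0.$$

In particular, $M(b)=0$. For any $\beta\in[0,1)$, equation (8) gives $w_\beta=(I-\beta J)^{-1}(I-bJ)w$, so

$$\beta w_\beta-bw=(I-\beta J)^{-1}[\beta(I-bJ)-b(I-\beta J)]w=(\beta-b)\sum_{k\ge0}\beta^kJ^kw.$$

Every term $J^kw$ has the sign of $w$, weakly. By M.3, the functional $\ell$ is nonnegative on nonnegative functions. Hence

$$|M(\beta)|\ge|\beta-b|\,|\ell(w)|\quad\text{for all }\beta\in[0,1). \tag{C.2}$$

By M.2 and M.3, $\ell(w)\ne0$. So a solution has $\beta=b$, and Theorem 3 gives $W-U\in\mathcal N_b$. □

**Proof of Proposition 1.** Normalize $W$ as in the proof of Theorem 1, and let $a=W_0$. For $0\le i\le L$, we have $E[R_1W_i(S_{i+1})\mid S_0=s]=T_i'a(s)$, where $T_i'$ is a lead operator with $j=i+1$. The equation becomes

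$$\Big(I+\sum_{j=1}^L\beta^jT_j-\sum_{i=0}^L\beta^{i+1}T_i'\Big)a=0.$$

Both claims follow from Lemma B1 and $W=Ha$. □

**Proof of Theorem 5.** Iterating the two pricing equations gives

$$E\lambda_0=b^kE[R_1\cdots R_k\lambda_k],\qquad E\tilde\mu_0=\beta^kE[R_1\cdots R_k\tilde\mu_k].$$

Both $\lambda_k$ and $\tilde\mu_k$ lie between positive constants. So $(\beta/b)^k$ is bounded above and away from zero, which forces $\beta=b$.

By the Markov property, $\lambda_t=\lambda(\Xi_t)$ and $E[\Lambda_t(\tilde\theta,W)\mid\mathcal I_t]=\tilde\lambda(\Xi_t)$ for bounded functions $\lambda$ and $\tilde\lambda$. On functions that are essentially bounded under the stationary law, define

$$\Pi u(\Xi_0)=bE[R_1\lambda_1u(\Xi_1)\mid\Xi_0]/\lambda_0.$$

This operator is positive, and $\Pi1=1$ by (2). Its powers are

$$\Pi^ku(\Xi_0)=b^kE[R_1\cdots R_k\lambda_ku(\Xi_k)\mid\mathcal I_0]/\lambda_0.$$

By H.3, $\nu$ is absolutely continuous with respect to the stationary law. By H.1 and H.3, there is $\epsilon'>0$ with $\Pi^mu\ge\epsilon'\int u\,d\nu$ for all $u\ge0$. Apply this to $u-\inf u$ and to $\sup u-u$, with essential extrema, and add the two bounds. The result is

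$$\sup\Pi^mu-\inf\Pi^mu\le(1-\epsilon')(\sup u-\inf u).$$

The intervals $[\inf\Pi^ku,\sup\Pi^ku]$ are nested, so $\Pi^ku$ converges uniformly to a constant. Let $\gamma$ be that constant for $u=\tilde\lambda/\lambda$.

Returns are observed and $\mathcal O_t\subseteq\mathcal I_t$. Iterated expectations therefore give

$$\tilde\mu_0=b^kE[R_1\cdots R_k\Lambda_k(\tilde\theta,W)\mid\mathcal O_0]=E[\lambda_0\,\Pi^k(\tilde\lambda/\lambda)(\Xi_0)\mid\mathcal O_0].$$

Let $k\to\infty$ and use stationarity. We obtain $\tilde\mu_t=\gamma\mu_t$, where $\mu_t=E[\lambda_t\mid\mathcal O_t]$. Positivity gives $\gamma>0$.

Thus $(\theta,U)$ and $(\tilde\theta,W/\gamma)$ both satisfy (1), with information $\mathcal O_t$ and the same price $P_t=\mu_t$. Part (i) follows from Theorem 2 or Theorem 3. Part (ii) follows from Theorem 4, with $\theta$ in the role of the discount factor. □

**Proof of Theorem 6.** *Upper bound.* Note that $h^{\alpha-1}\asymp r_n$. By Lemma B4, the errors in $\hat p$, $\hat p_v$ and $\hat z$ are $O_P(r_n)$ in supremum norm. Applying the lemma for each $y$ and integrating gives

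$$\int_0^1\left(\|(\hat F-F)(y\mid\cdot)\|_\infty+\|(\hat F_v-F_v)(y\mid\cdot)\|_\infty\right)dy=O_P(r_n).$$

In particular, $\|\hat J-J\|=O_P(r_n)$ in operator norm on the bounded measurable functions.

Since $\kappa\le1$, Lemma B3 bounds $(I-\beta J)^{-1}$ uniformly on $[0,\bar b]$. With probability tending to one, $(I-\beta\hat J)^{-1}$ then exists and is also uniformly bounded. The identity

$$\hat w_\beta-w_\beta=(I-\beta\hat J)^{-1}[\hat p_v-p_v+\beta(\hat J-J)w_\beta]$$

yields $\sup_{\beta\le\bar b}\|\hat w_\beta-w_\beta\|_\infty=O_P(r_n)$.

Replacing $(\hat\zeta_i,\hat w_\beta)$ by $(\zeta_i,w_\beta)$ therefore changes $\hat M$ by $O_P(r_n)$, uniformly in $\beta$. Let $\ell_n$ be the sample analogue of $\ell$ that uses the true $\zeta_i$. Then

$$\sup_{\beta\le\bar b}|(\ell_n-\ell)(w_\beta)|\le\sum_{k\ge0}\bar b^k|(\ell_n-\ell)(J^kp_v)|.$$

The right side has mean $O(n^{-1/2})$, because $\sup_k\|J^kp_v\|_\infty<\infty$. The sample mean of $\zeta_iP_i$ also has error $O_P(n^{-1/2})$. Hence $\sup_\beta|\hat M-M|=O_P(r_n)$.

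By (C.2) and the definition of $\hat b$,

$$|\hat b-b|\,|\ell(w)|\le|M(\hat b)|\le2\sup_\beta|\hat M(\beta)-M(\beta)|=O_P(r_n).$$

The power series for $w_\beta$ shows that $\beta\mapsto w_\beta$ is Lipschitz in supremum norm on $[0,\bar b]$. This gives the rate for $\hat w$, and substitution in (9) gives the rate for $\hat U$. All constants depend only on the quantities named in the theorem.

*Lower bound.* Let $(C,V)$ be uniform and independent of $(Y,Z)$. Let $Y$ be uniform and $Z$ binary, with $\Pr(Z=1\mid Y)$ equal to $3/4$ if $Y>1/2$ and $1/4$ otherwise. Let $\mathcal I_0=\sigma(C,V,Z)$. Then $F_v=0$, and $q(y,c)>0$ for $0<y<1$.

Take a smooth $\psi\ne0$ supported in $(0,1)$ with $\int\psi=0$. Let $(c_k,v_k)$, $k\ge1$, be the lower left corners of the squares contained in $\{c\le1/2\}$. For a small $\eta>0$, set $U^{(0)}(c,v)=cv$ and

$$U^{(k)}(c,v)=cv+\eta h^{\alpha+1}\psi\Big(\frac{c-c_k}h\Big)\psi\Big(\frac{v-v_k}h\Big).$$

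Let $P_0$ equal $E[\Lambda_0(b,U^{(k)})\mid\mathcal I_0]$ plus an independent standard normal error $\epsilon_0$. The density of $Y$ given $Z$ is constant on $[0,1/2]$, so the perturbation contributes nothing to $E[U_1^{(k)}(Y,C)\mid\mathcal I_0]$. Thus, for $k\ge1$,

$$P_0=V+bE[Y\mid Z]+\eta h^\alpha\psi'\Big(\frac{C-c_k}h\Big)\psi\Big(\frac{V-v_k}h\Big)+\epsilon_0.$$

For small $\eta$, these models satisfy all the assumptions with common constants, and $w\ge1/2$. Their cross-partials are at mutual distance at least $\eta h^{\alpha-1}\|\psi'\|_\infty^2$. The $n$-sample Kullback–Leibler divergence of each model from model $0$ is

$$O(\eta^2nh^{2\alpha+2})=O(\eta^2\log n).$$

The logarithm of the number of models is of order $\log n$. For small $\eta$, the divergences are therefore below one tenth of that logarithm. The Fano-type bound in Tsybakov (2009, Thm. 2.5) then shows that every estimator errs by at least half the mutual distance, under one of the models, with probability bounded away from zero. □
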